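# Escaping All Spurious Solutions of Time-Varying Optimal Power Flow Can Require Doubly Exponential Load Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varying the load can lead the local solutions of optimal power flow (OPF) to a global solution. This paper determines the worst-case length of a load profile that allows all of them to get there while remaining feasible. We consider AC networks with $n$ buses and lines, proportionally scaled demand, and hard ramping constraints. We construct networks in which each local solution can escape within 15 steps, but the shortest profile that serves all of them has finite length $2^{2^{\Omega(n)}}$. This lower bound applies to every solver. When ramp limits are at least a fixed fraction of the output ranges, a matching upper bound holds for every network that admits such a profile. Analogous bounds hold for the number of reversals of a continuous load curve. Deciding whether such a profile exists, with loads taken from a given finite list, is EXPSPACE-complete. Finally, independent uniform load noise can need doubly exponential time under every causal dispatch rule, even when no step is ever infeasible. The constructions use lossless lines and unit voltage magnitudes.

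**Index Terms**

Optimal power flow, time-varying optimization, spurious local solutions, lower bounds, computational complexity

## I. Introduction

The AC optimal power flow (OPF) problem can have local solutions that are not global, often because its feasible set is disconnected [1]. In operation, OPF is solved repeatedly as demand changes, and ramping constraints tie each dispatch to the previous one. Every local solution of the first problem therefore starts a trajectory. Whether these trajectories reach a global solution depends on the load.

Mulvaney-Kemp, Fattahi, and Lavaei [2] found that a daily load curve merges all 16 trajectories of a 39-bus system into the best one within nine hours. They call this initial phase the *escaping period*. For a proximal surrogate satisfying an implicit convexity assumption, they prove an error bound whose dependence on the initial point decays geometrically. They also propose solving a static OPF problem by running a synthetic profile that begins and ends at the target load. They remark, with reference to NP-hardness, that deriving profiles that guarantee convergence is intractable, and they suggest simple choices such as uniform noise. Sufficient conditions for escape in continuous time are given in [3], [4]. These works leave open how long a successful profile may have to be, and how hard it is to decide whether one exists.

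The classical hardness results for OPF concern a single time instant. Feasibility is NP-hard on trees [5] and strongly NP-hard on general networks [6]. Certificates that no feasible path joins two operating points are developed in [7]. For repeated optimization outside power systems, Löfberg [8] proved that global asymptotic stability of linear model predictive control is undecidable. That result concerns a given feedback law. The question here is the design of one input for many trajectories.

In this work, we show that the worst-case length of the shortest such input is doubly exponential in the size of the network. The lower bound uses only feasibility and the ramping constraints, so neither a better solver nor look-ahead can avoid it. We obtain a similar bound for continuous load curves, prove EXPSPACE-completeness for a finite list of loads, and give a doubly exponential lower bound for uniform noise. These results are consistent with the theorem of [2]. They limit what can be proved for the hard ramping constraints of its experiments without a structural assumption on the network.

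Several ideas come from other areas. The continuous example is a many-climber instance of the mountain climbing problem [9]. A profile that merges all trajectories resembles a carefully synchronizing word [10] or a conformant plan, and the existence of the latter is EXPSPACE-complete [11]. Letting each execution watch one tape cell is a device from planning [12]. Our handling of backward steps follows symmetric computation [13] and inverse automata [14]. Slow synchronization of automata under random inputs is studied in [15], and Boolean encodings in power flow appear in [5], [6]. The contribution of this paper is to realize these effects with AC power flow and one scalar load, while accounting for every initial local solution and every real-valued profile.

## II. A Case Study of Simultaneous Escape

In this section, we define escape and present an example in which trajectories obstruct one another.

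### A. Model and Definitions

The *size* $n$ of a network is its number of buses plus its number of lines. The state $x$ is the vector of complex voltages, with angle zero at a reference bus. Bus $k$ has demand $\lambda d_k$, where $\lambda>0$ is the common load factor, and one unit with output $P_k+\mathrm iQ_k$. With admittance matrix $Y$, the point-wise OPF problem is

$$\min_x\ f(P)\quad\text{s.t.}\quad P_k+\mathrm iQ_k=\lambda d_k+x_k\overline{(Yx)_k}\quad\text{for all }k, \tag{1}$$

subject to finite bounds on $P_k$, $Q_k$, and $|x_k|$. A line may have an apparent power limit and an angle limit, the latter given as a nonnegative lower bound on the cosine of its angle difference. The cost $f$ is a polynomial of degree at most two. We write $\mathcal F(\lambda)$ for the feasible set. A local solution that is not global is *spurious*.

A *load profile* of length $T$ is a sequence $\lambda_0,\dots,\lambda_T$ with $\lambda_0=\lambda_T=1$. A *feasible trajectory* is a sequence $x_t\in\mathcal F(\lambda_t)$ that satisfies

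$$|P_k(t)-P_k(t-1)|\le\rho_k\quad\text{for all }k\text{ and }t\ge 1, \tag{2}$$

where $\rho_k>0$. It is a *local trajectory* if each $x_t$, $t\geq 1$, is a local solution of (1)–(2) given $x_{t-1}$. This is Algorithm 1 of [2], run with a solver that returns a local solution whenever the subproblem is feasible.

**Definition 1:** Let $x_0$ be a local solution of (1) at $\lambda=1$.

- A profile *permits escape* from $x_0$ if some feasible trajectory from $x_0$ ends at a global solution of (1).
- It *guarantees escape* from $x_0$ if, however the local solutions are chosen, every subproblem is feasible and $x_T$ is a global solution of (1).

Let $T_{\rm p}$ and $T_{\rm g}$ be the least lengths of a single profile that, respectively, permits and guarantees escape from every local solution. Each is infinite if no such profile exists.

Clearly $T_{\rm p}\le T_{\rm g}$. A lower bound on $T_{\rm p}$ applies to every method that respects the constraints, including one that knows the whole profile in advance.

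We also consider continuous time. A continuous curve $\lambda(t)$ that begins and ends at 1 *permits continuous escape* from $x_0$ if some continuous path $x(t)\in\mathcal F(\lambda(t))$ joins $x_0$ to a global solution. No rate limit is imposed in this case.

All our examples are *unit-voltage networks*. They have lossless inductive lines with positive angle limits, voltage magnitudes fixed at one, linear costs, and one load bus. Fixed magnitudes are also used in [2, Secs. IV-B and IV-C]. Lower output limits may be negative. They can be made nonnegative, with no effect on the trajectories, by adding a time-invariant demand to a bus and the same amount to its limits.

Throughout, $\delta\in(0,1)$ is an arbitrary fixed rational amplitude, and $N=2^m$.

### B. Behavior of Trajectories under a Continuous Load

Let $\mu$ be an affine function of the load. Suppose that a trajectory carries a fixed label $u>0$ and has a coordinate $s$ subject to

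$$\mu=\varphi_u(s):=s-|s+u|+|s-u|. \tag{3}$$

As $s$ increases, $\varphi_u$ rises to $u$, falls to $-u$, and rises again. To take this trajectory from low load to high load, the load must go up, down, and up. Each of these three passages takes any trajectory with a smaller label through its own three passages. A network of size $O(m)$ can store $2^m$ labels and release them only at high load. This leads to the first result.

**Theorem 1:** For every $m\ge1$, there is a unit-voltage network of size $O(m)$ with the following properties.

1. For each local solution at $\lambda=1$, some curve with at most six monotone pieces permits continuous escape from it.
2. A single curve with values in $[1,1+\delta]$ permits continuous escape from all of them.
3. Every curve that permits continuous escape from all of them traverses the interval $[1+2\delta/7,\,1+4\delta/7]$ at least $3^{2^m}$ times.

All proofs are in the Appendix. The interval in part 3 does not depend on $m$, so the total variation of the load is also doubly exponential. Theorem 1 concerns feasible paths and does not assert that local search follows them. Section IV gives a discrete-time example in which every local trajectory does.

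## III. Mathematical Analysis of the Escaping Period

We first bound the escaping period for arbitrary networks. We then introduce the graph model behind the remaining lower bounds.

### A. Upper Bounds for Arbitrary Networks

**Theorem 2:** Consider any network of size $n$ in the model (1), with losses and variable voltage magnitudes allowed.

1. Suppose that $P_k^{\max}-P_k^{\min}\le R\rho_k$ for all $k$ and some integer $R\ge2$. If $T_{\rm p}$ is finite, then $T_{\rm p}\le R^{2^{O(n)}}$.
2. If some curve permits continuous escape from all local solutions, then one with $2^{2^{O(n)}}$ monotone pieces does.

Part 2 shows that Theorem 1 is tight up to the constant in the top exponent. For fixed $R$, part 1 will do the same for Theorem 3. We do not claim a general upper bound on $T_{\rm g}$.

### B. A Graph Model for Time-Varying OPF

Two words over $\{0,1,*\}$ *match* if no position holds 0 in one word and 1 in the other.

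**Definition 2:** Fix an integer $L\ge2$. A *load graph* has a vertex set $V\subseteq\{0,1\}^r$, in which some vertices are marked as *goals*. Each vertex $w$ has a *level* $\ell(w)\in\{-L,\dots,L\}$ and, for each other level $e$, a *key* $\kappa_e(w)\in\{0,1,*\}^r$. Vertices $w,w'$ are *adjacent* if $w=w'$, or if their levels differ and $\kappa_{\ell(w')}(w)$ matches $\kappa_{\ell(w)}(w')$.

The graph is specified by a NAND circuit that computes membership in $V$, the mark, the level, and the keys. Let $S$ be the circuit's total number of inputs, gates, and outputs.

**Proposition 1:** Fix $L$, and put $D=(L+\frac12)/\delta$ and $\mu=D(\lambda-1)$. From a load graph one can construct, in polynomial time, a unit-voltage network of size $O(S)$. It satisfies the condition of Theorem 2 with $R=3$, and its data are rationals with numerators and denominators of magnitude $O(S)$. There are pairwise disjoint nonempty compact sets of states $X_w$, $w\in V$, such that:

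1. $\mathcal F(\lambda)$ is contained in the union of the $X_w$ with $|\mu-\ell(w)|<4/5$. It contains every $X_w$ with $|\mu-\ell(w)|\le1/2$.
2. Points of $X_w\cap\mathcal F(\lambda)$ and $X_{w'}\cap\mathcal F(\lambda')$ satisfy (2) if and only if $w$ and $w'$ are adjacent.
3. At every load, the cost has exactly one local minimizer on $X_w$.
4. At every load, each point of a goal set costs less than each point of a non-goal set.

Every feasible trajectory therefore follows a walk in the graph. If $\mu$ is within $1/5$ of a level $e$, the local solutions of (1) correspond exactly to the vertices of level $e$. Those of (1)–(2) correspond to the level-$e$ neighbors of the previous vertex. The sets $X_w$ are separated by lower limits on reactive power, the type of constraint that produces the spurious solution in the two-bus example of [2]. In these networks, one step can move from one set $X_w$ to another.

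**Remark 1:** There is an $\eta>0$, independent of $S$, with the following property. Change each line admittance by a relative complex amount of at most $\eta$, and allow voltage magnitudes in $[1-\eta,1+\eta]$. Then parts 1, 2, and 4 hold for enlarged sets $X_w$, with "contains" in part 1 replaced by "meets." The statements below about $T_{\rm p}$ use only these properties. They therefore persist under small losses and voltage bands.

## IV. Connection to Space-Bounded Computation

A single trajectory in Proposition 1 stores $O(n)$ bits. The family of all trajectories can store exponentially many. We use this family as the tape of a Turing machine. The load profile announces the machine's transitions, and each trajectory checks them against one tape cell.

### A. Length of the Escaping Period

**Theorem 3:** For every $m\ge2$, there is a unit-voltage network of size $O(m)$, with $R=3$ and with $\mathcal F(\lambda)\ne\emptyset$ for all $\lambda\in[1-\delta,1+\delta]$, such that:

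1. At $\lambda=1$, problem (1) has one global solution and exactly $N=2^m$ spurious ones. At another load in this interval, it has only one local solution.
2. For each local solution at $\lambda=1$, one of two fixed profiles of length at most 15 guarantees escape from it.
3. $3\cdot2^{N-2}\le T_{\rm p}=T_{\rm g}<\infty$.

By Theorem 2, the largest finite value of $T_{\rm p}$ over networks of size at most $n$ with $R=3$ is thus $2^{2^{\Theta(n)}}$. With 16 spurious solutions and 15-minute steps, the bound in part 3 is 512 days, although each trajectory alone can escape in under four hours.

One explanation offered in [2] for merging is that the profile visits a load with few local solutions. Our network has a load with only one. The difficulty lies in reaching that load with all trajectories still feasible.

### B. Complexity of Designing the Load Profile

**Theorem 4:** The following statements hold for networks with rational data.

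1. Distinguishing $T_{\rm g}<\infty$ from $T_{\rm p}=\infty$ is EXPSPACE-hard. This holds for unit-voltage networks with polynomially bounded numerators and denominators.
2. Given a network and a finite list of rational loads containing 1, it is EXPSPACE-complete to decide whether a profile with values in the list permits escape from all local solutions.

Since PSPACE is a proper subset of EXPSPACE, no polynomial-time or polynomial-space algorithm decides whether a profile guaranteeing escape exists. This establishes a precise form of the intractability suggested in [2], without any unproved complexity assumption.

### C. The Effect of Random Load Variation

In Theorem 3, a wrong load makes some trajectory infeasible. We next show that noise can be doubly exponentially slow even when infeasibility never occurs.

Let $\lambda_0=1$, and let $\lambda_1,\lambda_2,\dots$ be independent and uniform on $[1-\delta,1+\delta]$. A *causal rule* selects a feasible trajectory, possibly at random, in such a way that $\lambda_{t+1}$ is independent of the history through time $t$. Let $\tau$ be the first time at which $x_t$ is a global solution of (1) at load $\lambda_t$.

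**Theorem 5:** For every $m\ge2$, there is a unit-voltage network of size $O(m)$ with the following properties, where $N=2^m$.

1. For loads in $[1-\delta,1+\delta]$, every subproblem that starts from a feasible state is feasible. Global solutions at any two such loads satisfy (2).
2. From every initial local solution, every causal rule that selects local solutions has $\mathbb E[\tau]\le N\,23^N$.
3. From half of the spurious initial solutions, every causal rule has
$$\Pr[\tau\le 2^{N/2}]\le2^{1-N/2}.$$

In this network, noise finds the global solution with probability one, and the global solution can be tracked once it is found. However, the time required is exponential in the number of local solutions. This remains true if every ramp-constrained subproblem is solved to global optimality.

## V. Conclusion

This paper studies how much load variation is needed for all local solutions of OPF to escape. When ramp limits are at least a fixed fraction of the output ranges, the shortest profile that permits escape has doubly exponential length in the worst case. The same order holds for the number of reversals of a continuous curve. For a finite list of loads, the existence of such a profile is EXPSPACE-complete, and uniform noise can also require doubly exponential time. These are worst-case constructions and do not predict the behavior of a particular grid. They show that a useful general bound on the escaping period needs more than a load with a unique local solution and a short escape route for each trajectory.

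## Appendix A: Proof of Theorem 1

In a unit-voltage network with susceptances $b_{kl}$, the net injections at bus $k$ are

$$\sum_l b_{kl}\sin(\theta_k-\theta_l)\quad\text{and}\quad\sum_l b_{kl}\bigl(1-\cos(\theta_k-\theta_l)\bigr). \tag{4}$$

We call the reference bus the *hub* and write $B$ for the sum of all susceptances. In all constructions, unless stated otherwise, a line has susceptance 1 and angle limit $\pi/2$, and a unit has output limits $\pm3B$ and ramp limit $3B$. By (4), these default unit limits never bind at a bus without load.

*Step 1: The target set.* Put $D=7/\delta$ and $\mu=D(\lambda-1)-3$. Let $\Sigma$ be the set of $(y,s,\mu)\in[-1,1]^m\times\mathbb R\times[-3,4]$ such that

$$\mu=\varphi_u(s),\qquad u=\tfrac32+\sum_{i=1}^m2^{-i-1}y_i,\qquad |y_i|\ge\tfrac12\bigl(5-\mu-|\mu-3|\bigr). \tag{5}$$

The last right-hand side equals $\min(1,4-\mu)$. Thus $y$ is a sign vector when $\mu\le3$, and it is free in the cube when $\mu=4$. The sign vectors give the labels $u_k=1+(k-\frac12)/N$ for $k=1,\dots,N$. Put $\beta_k=1+k/N$, so that $\beta_{k-1}<u_k<\beta_k$.

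With $O(m)$ auxiliary variables, $\Sigma$ is described by linear constraints with $O(m)$ terms in total and by equations of the form $\xi_2=|\xi_1|$. All variables have magnitude below 60.

*Step 2: Realization.* A *tie line* has the angle limit $1-\cos(\theta_k-\theta_l)\le\eta$. First take $\eta=0$, so that tie lines equate angles and carry no flow.

Represent each variable as $\xi_i=100\sin\theta_i$ at a bus joined to the hub by a line with $\cos\theta_i\ge4/5$. Then $|\theta_i|<\pi/4$. Consider a further bus that is tied to the hub and joined to the variable buses with susceptances $100a_i$, where $a_i\ge0$. Its active output is its load minus $\sum_i a_i\xi_i$, so its limits impose a linear constraint. Negative coefficients are obtained by introducing $\xi_i'$ with $\xi_i+\xi_i'=0$. One such bus, with load $D\lambda$ and output fixed at $D+3$, sets a variable equal to $\mu$.

To impose $\xi_2=|\xi_1|$, require $\xi_2\ge0$ and $2\xi_3=\xi_1+\xi_2$ for a new variable $\xi_3$. Add a bus with zero active output that is tied to bus 3 and joined to buses 1 and 2. Its balance equation is equivalent to $2\theta_3=\theta_1+\theta_2$. The linear equation then reads

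$$\sin\theta_3\Bigl(1-\cos\frac{\theta_1-\theta_2}{2}\Bigr)=0,$$

which holds exactly when $\theta_2=\pm\theta_1$.

At $\eta=0$, the feasible pairs $(x,\lambda)$ therefore form a homeomorphic copy of $\Sigma$. For the cost, take the output of one more constraint bus with default limits, chosen so that this output is $-y_1$ at $\eta=0$.

*Step 3: Positive angle limits.* As $\eta\downarrow0$, the compact sets of feasible pairs decrease to the copy of $\Sigma$. They therefore lie in any prescribed neighborhood of it once $\eta$ is small. We can thus ensure that at every feasible point with $\mu\le5/2$, the vector $y$ is within $1/4$ of a sign vector, the cost is within $1/4$ of $-y_1$, and the label $u_k$ of that sign vector satisfies

$$|\mu-\varphi_{u_k}(s)|<\frac1{2N}. \tag{6}$$

For small $\eta$, every component of $\mathcal F(1)$ also meets the copy of $\Sigma$. To see this, relax the tie limits to $\pi/2$, and let $\psi$ be the maximum of $1-\cos(\theta_k-\theta_l)$ over the tie lines on the resulting feasible set. The local minimizers of $\psi$ form a semialgebraic set, and $\psi$ is constant on each of its finitely many components. A component of $\{\psi\le\eta\}$ that misses $\{\psi=0\}$ would give a local minimum value in $(0,\eta]$. This is impossible for small $\eta$. Fix a rational $\eta>0$ with all these properties.

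*Step 4: Existence.* Every local solution can first move into $\Sigma$ at constant load. From there it follows the three branches of (3) up to $\mu=4$. At that load, it changes $y$ to a sign vector whose point at $\mu=-3$ shares a component with a global solution. It descends the three branches for this label and moves to the global solution. This proves part 1.

For part 2, we construct a curve $\Gamma_k$ in $[-\beta_k,\beta_k]$, from $-\beta_k$ to $\beta_k$, that carries labels $u_1,\dots,u_k$ from their left branches to their right branches. Let $\Gamma_0$ be monotone. The curve $\Gamma_k$ consists of three stages:

1. Rise to $-\beta_{k-1}$, follow $\Gamma_{k-1}$, and rise to $u_k$.
2. Fall to $\beta_{k-1}$, follow $\Gamma_{k-1}$ backward, and fall to $-u_k$.
3. Rise to $-\beta_{k-1}$, follow $\Gamma_{k-1}$, and rise to $\beta_k$.

Label $u_k$ uses its left, middle, and right branches in these stages, respectively. The smaller labels run their paths forward, backward, and forward. Extend $\Gamma_N$ monotonically so that it runs from $-3$ to $4$. All trajectories can then merge and descend together as in part 1.

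*Step 5: Lower bound.* The points of $\mathcal F(1)$ with a given label form a nonempty, compact, relatively open set. Hence every label has a local solution. Global solutions have $y_1>0$, so some trajectory must change its label. Labels are constant while $\mu\le5/2$. Consequently, there is a first time at which $\mu=\beta_N=2$, and all labels are intact until then.

Call a time interval within this period a *$k$-crossing* if $\mu\le-\beta_k$ at one end and $\mu\ge\beta_k$ at the other. The whole period is an $N$-crossing.

Consider an upward $k$-crossing with $k\ge1$. By (6), the trajectory with label $u_k$ has $s<-u_k$ at the start and $s>u_k$ at the end. It therefore passes through $s=-u_k$ and later through $s=u_k$. By (6) again, $\mu>\beta_{k-1}$ at the first of these times and $\mu<-\beta_{k-1}$ at the second. Thus the interval splits into three $(k-1)$-crossings. Downward crossings follow by time reversal. We obtain $3^N$ traversals of $-1\le\mu\le1$, which is the interval in part 3. □

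## Appendix B: Proof of Theorem 2

The set $\mathcal F(1)$ is defined by $O(n)$ polynomial inequalities of degree at most four in $O(n)$ real variables. After adding squared slack variables, it is the projection of a real algebraic set in $\mathbb R^k$, $k=O(n)$, defined in degree at most four. Such a set has at most $4\cdot7^{k-1}$ components [16]. Hence $\mathcal F(1)$ has $M=2^{O(n)}$ components. Each is compact, relatively open, and path connected. Choose a local solution in each one as its representative.

For part 1, divide each output range into at most $R$ intervals of length at most $\rho_k$. This divides the $M$-tuples of output vectors into at most $R^{nM}$ cells. Take a shortest profile that permits escape from all representatives, together with their trajectories. If the tuples at times $i$ and $j\ge i+2$ were in the same cell, we could delete the times between them without violating (2). Each cell therefore occurs at most twice, and the length is below $2R^{nM}$.

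Any local solution is joined to its representative by a path in $\mathcal F(1)$. Discretizing this path and shortening it in the same way gives at most $2R^n$ steps at load 1. Thus $T_{\rm p}\le2R^n+2R^{nM}$.

For part 2, we use the following consequence of the roadmap theorem [17, Chs. 15–16]. Consider a subset of $\mathbb R^k$ defined by $h$ polynomial inequalities of degree at most $d\ge2$. Any two points in one of its components are joined within it by a path on which each coordinate has at most $(hd)^{k^{O(1)}}$ monotone pieces. Apply this to

$$\{(\lambda,x^1,\dots,x^M):\ x^j\in\mathcal F(\lambda)\text{ for all }j\},$$

where $k,h=O(nM)$. By hypothesis, the tuple of representatives is connected in this set to a tuple of global solutions at $\lambda=1$. We obtain a load curve with $2^{2^{O(n)}}$ monotone pieces. An initial constant segment lets every local solution reach its representative. □

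## Appendix C: Proofs of Proposition 1 and Remark 1

Put $\varepsilon=1/(50L)$.

*Bits.* For each Boolean variable $z_i$, introduce a bit bus $i$ and an auxiliary bus $i'$, with lines from $i'$ to $i$ and to the hub. Fix the active output at $i'$ to zero. By (4) and the angle limits, $\theta_i=2\theta_{i'}$. The reactive output at $i'$ is then $2(1-\cos(\theta_i/2))$. Choose rational reactive limits so that they are equivalent to

$$\alpha_-\le|\theta_i|\le\alpha_+,\qquad \frac\pi6-\varepsilon\le\alpha_-<\frac\pi6<\alpha_+\le\frac\pi6+\varepsilon.$$

Set $z_i=1$ if $\theta_i>0$ and $z_i=0$ otherwise.

*Sums.* A summing bus $j$ is joined to the hub by a line with a positive angle limit of at most $\varepsilon$. It is joined to bit buses by lines with nonnegative integer susceptances $b_{ji}$, of total $W_j\le2L$. Since $|\sin(\theta_i-\theta_j)-(z_i-\frac12)|\le2\varepsilon$, we have

$$P_j=\lambda d_j+\frac{W_j}2-\sum_i b_{ji}z_i+e_j,\qquad |e_j|\le(4L+1)\varepsilon\le0.09. \tag{7}$$

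When $d_j=0$, output limits with a margin of $1/2$ impose any chosen integer bounds on $\sum_i b_{ji}z_i$. They place no further restriction on the angles. We impose $z_c=\operatorname{NAND}(z_a,z_b)$ by $2\le z_a+z_b+2z_c\le3$, and we require the membership output to be 1.

The admissible bit assignments now correspond to the vertices $w\in V$. Let $X_w$ be the box of bit-bus and summing-bus angles with the signs prescribed by $w$. These angles determine the state.

*Levels.* Extend the circuit to output $2L$ bits with sum $\ell(w)+L$, and attach them to a summing bus. Give this bus the only load, $D\lambda$, and the active limits $D\pm2/3$. By (7), its constraint is

$$|\mu-\ell(w)+e_j|\le2/3.$$

Since $1/2+0.09<2/3$ and $2/3+0.09<4/5$, part 1 follows.

*Ramping.* For every unordered pair $\{a,b\}$ of distinct levels, let the circuit compute a register. It holds $\kappa_b(w)$ if $\ell(w)=a$, holds $\kappa_a(w)$ if $\ell(w)=b$, and holds only stars otherwise. For every level $a$, another register holds $w$ if $\ell(w)=a$ and only stars otherwise. Two vertices are adjacent exactly when all their corresponding registers match. Since $L$ is fixed, this uses $O(S)$ gates.

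Encode the symbols $0,*,1$ by two bits with sums $0,1,2$, respectively. Attach each pair to a summing bus with active limits $\pm2$ and ramp limit $3/2$. By (7), its output changes by at most $1.18$ between matching symbols and by at least $1.82$ otherwise. No other ramp limit can bind. This proves part 2, and all units satisfy the condition with $R=3$.

*Costs.* Use marginal cost 1 at summing buses, 2 at the hub and auxiliary buses, and $c_i\ge3$ at bit buses. On $X_w$,

$$f=D\lambda+\sum_i(c_i-2)\sin\frac{\theta_i}2+\sum_{j,i}(c_i-1)b_{ji}\sin(\theta_i-\theta_j)-\sum_j\sin\theta_j .$$

Its partial derivatives are strictly positive in every $\theta_i$ and strictly negative in every $\theta_j$. One corner of the box is therefore the only local minimizer, which proves part 3.

Let $z_g$ be a circuit variable that equals 0 exactly at goals. Set $c_g=3+10B$, and set all other $c_i$ to 3. Then $|f-D\lambda-10BP_g|\le2B$. All flows out of bus $g$ have the sign of $\theta_g$, so $|P_g|\ge\sin(\alpha_-/2)>1/4$. Thus $f<D\lambda$ on goal sets and $f>D\lambda$ on the others. This proves part 4. Finally, $B=O(S)$, and all other data are bounded in terms of $L$ and $\delta$. □

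*Proof of Remark 1.* The constraints at an auxiliary bus involve only three voltages. By compactness, a sufficiently small $\eta$, independent of $S$, forces each bit angle to lie within $1.1\varepsilon$ of $\pm\pi/6$. Each summing bus has total susceptance at most $2L+1$, so the error in (7) remains below $0.1$ for small $\eta$. The estimates for the default limits change by $O(\eta B)$, as does the bound on $|f-D\lambda-10BP_g|$. The flows out of bus $g$ keep their signs, and $|P_g|>1/4$ still holds. All the strict inequalities used for parts 1, 2, and 4 are therefore preserved.

To find a feasible point for a vertex with $|\mu-\ell(w)|\le1/2$, take unit magnitudes, bit angles $\pm\pi/6$, and summing angles zero. The implicit function theorem gives each auxiliary bus an angle near $\theta_i/2$ with zero active output. The reactive limits hold because they were strict before the perturbation. □

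## Appendix D: Proofs of Theorems 3 and 4

Fix a deterministic Turing machine with tape cells $0,\dots,N-1$ and initial configuration $C_0$. A rule $\sigma:(q,a)\mapsto(q',a',d)$ reads $a$ in state $q$, writes $a'$, enters state $q'$, and moves the head by $d\in\{-1,0,1\}$. No rule leaves the accepting state, and moves off the tape are undefined.

A *view* $\omega=(u,p,q,c)$ consists of a watched cell $u$, a head position $p$, a state $q$, and a symbol $c$ in the watched cell. A configuration $C$ has one view $C[u]$ for each $u$. The rule $\sigma$ applies to a view if the state agrees, $0\le p+d<N$, and either $p\ne u$ or $c=a$. It updates the head and the state, and it replaces $c$ by $a'$ if $p=u$. This partial map is injective.

**Lemma 1:** The following statements hold.

1. The rule $\sigma$ applies to all views of $C$ if and only if it applies to $C$. The images are then the views of the successor of $C$.
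2. All views of $C'$ lie in the image of $\sigma$ if and only if some configuration $C$ steps to $C'$ by $\sigma$. The preimages are then the views of $C$.

*Proof.* For part 1, every view checks the state and the move, and the view with $u=p$ also checks the scanned symbol. For part 2, let $p'$ be the head position of $C'$. All views lie in the image exactly when the state is $q'$, the cell $p=p'-d$ exists, and this cell holds $a'$. Restoring the symbol $a$, the state $q$, and the head position $p$ gives $C$. □

Let $L$ be two plus twice the number of rules. Name the even levels $0$, $\mathrm{view}$, $\mathrm{exit}$, and $\sigma^1,\sigma^2$ for each rule $\sigma$. The load graph has the following vertices:

- $s_0,\dots,s_{N-1}$ at level 0;
- all views at level $\mathrm{view}$;
- copies $(\omega,\sigma^1)$ and $(\omega,\sigma^2)$ at the corresponding levels, whenever $\sigma$ applies to $\omega$;
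- one goal $g_e$ at each even level $e$;
- one vertex at each odd level, adjacent only to itself.

All goals are mutually adjacent. Apart from loops, the other edges are

$$s_u\sim C_0[u],\qquad \omega\sim(\omega,\sigma^1)\sim(\omega,\sigma^2)\sim\sigma(\omega),\qquad \omega\sim g_{\rm exit}\ \ \text{for accepting }\omega. \tag{8}$$

These edges have keys as required by Definition 2. A view uses itself as its key toward levels $0,\sigma^1,\sigma^2$. The vertex $s_u$ uses $C_0[u]$ toward $\mathrm{view}$. The copies use $\omega$ toward each other, and they use $\omega$ and $\sigma(\omega)$, respectively, toward $\mathrm{view}$. Goals use one special key toward every level, and accepting views use that key toward $\mathrm{exit}$. All remaining keys consist of a tag "none" followed by the vertex's own level. Keys are tagged and padded to a common length.

Comparison and addition of $m$-bit integers take $O(m)$ gates. The circuit therefore has size $O(m)$ plus the size of a circuit that computes the initial symbol in cell $u$. Apply Proposition 1.

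**Lemma 2:** If the machine accepts after $K$ steps, then $T_{\rm p}=T_{\rm g}=3K+3$. Otherwise $T_{\rm p}=\infty$.

*Proof.* The local solutions at $\lambda=1$ correspond to the $s_u$ and to $g_0$, and only the last is global.

Suppose that the accepting run uses rules $\sigma_1,\dots,\sigma_K$. Let $\mu$ take the values

$$0,\ \mathrm{view},\ \sigma_1^1,\sigma_1^2,\mathrm{view},\ \dots,\ \sigma_K^1,\sigma_K^2,\mathrm{view},\ \mathrm{exit},\ 0. \tag{9}$$

By Lemma 1, each trajectory has exactly one neighbor at each successive level. Every subproblem thus has exactly one local solution, and all trajectories end at $g_0$. Hence $T_{\rm g}\le3K+3$.

Conversely, take any real-valued profile of length $T$ that permits escape. Consider the $N$ walks from the vertices $s_u$ to $g_0$. They never visit an odd level. Two even levels cannot both be within $4/5$ of $\mu_t$, so all walks occupy the same level at each time.

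Let $t_1$ be the first time at which a walk visits a goal. By (8), that goal is $g_{\rm exit}$, the only vertex of its level. All walks therefore visit it at time $t_1$, and they are all at accepting views at time $t_1-1$.

Among the non-goal vertices, each vertex has at most one neighbor at each level. By Lemma 1 and induction, the tuple of the $N$ vertices at any time before $t_1$ has one of the forms

$$(s_u)_u,\qquad (C[u])_u,\qquad (C[u],\sigma^1)_u,\qquad (C[u],\sigma^2)_u,$$

where $\sigma$ applies to $C$ in the last two cases. The tuple thus follows a walk in the undirected configuration graph of the machine, with each edge subdivided into three and one extra vertex attached to $C_0$. This walk ends at an accepting configuration.

Let $H(C)$ be the number of steps from $C$ to acceptance, possibly infinite. By determinism, $H(C)=H(C')+1$ whenever $C$ steps to $C'$. Finiteness of $H$ therefore propagates along edges in both directions, and $H(C_0)=K<\infty$. Since $H$ changes by one along each edge, the walk needs at least $3K$ steps to go from $C_0$ to acceptance. Adding the first step, the step to $\mathrm{exit}$, and the return to level 0 gives $T\ge3K+3$. □

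*Proof of Theorem 3.* Use the initial tape $\vdash0^{N-2}\dashv$, with the head at cell 1 in state $I$, and the rules

$$\begin{aligned}
&(I,1)\mapsto(I,0,+1), &&(I,0)\mapsto(J,1,-1), &&(I,\dashv)\mapsto(\mathrm{acc},\dashv,0),\\
&(J,0)\mapsto(J,0,-1), &&(J,\vdash)\mapsto(I,\vdash,+1).
\end{aligned}$$

This machine increments an $(N-2)$-bit counter until it overflows, so $2^{N-2}\le K<\infty$. The initial symbols are computed with $O(m)$ gates. Lemma 2 gives part 3.

Every level contains a vertex, so Proposition 1 gives feasibility on $[1-\delta,1+\delta]$. Levels 0 and $\mathrm{exit}$ give part 1.

For $u\ne1$, the rule that reads $(I,\dashv)$ applies directly to $C_0[u]$. For $u=1$, the rules that read $(I,0)$, $(J,\vdash)$, $(I,1)$, and $(I,\dashv)$ apply in this order. The corresponding profiles (9) have lengths 6 and 15, and each step has a unique successor. Either profile also works from $g_0$. This proves part 2. □

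*Proof of Theorem 4.* Every language in EXPSPACE is decided by a fixed deterministic machine that uses $2^m$ cells, with $m$ polynomial in the input length. A circuit of polynomial size computes its initial tape symbols. Proposition 1 and Lemma 2 prove part 1. Listing the loads that correspond to the even levels proves hardness in part 2.

For membership, we use two results from [17, Chs. 14 and 16]. Given $h$ integer polynomials of degree at most $d\geq 2$ in $k$ variables, one can compute quantifier-free descriptions of the components of a set that they define. One can also decide a sentence in these polynomials with a fixed number of quantifier blocks. Both tasks take time $(hd)^{k^{O(1)}}$ times a polynomial in the coefficient length.

In exponential time, we can therefore list the components of $\mathcal F(\lambda)$ for all listed loads. We can also determine which pairs of components contain points satisfying (2), and which components of $\mathcal F(1)$ contain a global solution.

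Start with the tuple of all components of $\mathcal F(1)$. In one move, choose a listed load and replace each entry by a ramp-compatible component at that load. The required profile exists exactly when these moves can reach a tuple at load 1 in which every entry contains a global solution. This condition is necessary because every initial component contains a local solution. It is sufficient because the load can be held constant while the trajectories move within their components, as in Appendix B.

A tuple occupies exponential space, so the search runs in nondeterministic exponential space. Savitch's theorem completes the proof. □

## Appendix E: Proof of Theorem 5

Take $L=4$, so that $\mu$ is uniform on $[-9/2,9/2]$. The non-goal vertices are the triples $(p,a,b)$ with *height* $0\le p<N$, level $a$, and a second level $b\ne a$. Each level $a$ also has one goal $g_a$, of height $N$.

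Goals use the key $(\mathrm{top},*)$ toward every other level. The key of $(p,a,b)$ toward a level $e\ne a$ is

$$\kappa_e=\begin{cases}
(\mathrm{step},p,a) & e=b,\ p<N-1,\\
(\mathrm{top},\mathbf 1_{a<b}) & e=b,\ p=N-1,\\
(\mathrm{step},p-1,e) & e\ne b,\ p>0,\\
(\mathrm{bottom}) & e\ne b,\ p=0.
\end{cases}$$

These keys are computed with $O(m)$ gates. Comparing them shows that all goals are mutually adjacent, and that $(p,a,b)$ has exactly the following neighbors.

- At level $a$, its only neighbor is itself.
- At level $b$, its neighbors are the $(p+1,b,c)$ with $c\notin\{a,b\}$, or only $g_b$ if $p=N-1$.
- At a level $e\notin\{a,b\}$, its only neighbor is $(p-1,e,a)$ if $p>0$. If $p=0$, its neighbors are the $(0,e,c)$ with $c\notin\{a,e\}$.

Apply Proposition 1. Every vertex has a neighbor at every level, and every possible $\mu$ is within $1/2$ of a level. Thus all subproblems are feasible. Some goal set is feasible at each load, so all global solutions lie in goal sets. This proves part 1.

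At $(p,a,b)$, the event $|\mu-b|\le1/5$ forces the height to increase. If the new vertex is $g_b$, the unique local solution of the subproblem is global. At $g_a$, the event $|\mu-a|\le1/5$ likewise forces a global solution. Each of these events has conditional probability $2/45>1/23$. Every block of $N$ steps therefore reaches a global solution with conditional probability at least $23^{-N}$. This proves part 2.

For part 3, let $h_t$ be the height under any causal rule, stopped when it first reaches $N$. From $(p,a,b)$, the height can increase only if $|\mu-b|<4/5$, which has probability at most $8/45$. If $p>0$, the height must decrease whenever $\mu$ is at distance at least $4/5$ from both $a$ and $b$. This has probability at least $29/45$. Hence, for $0<h_t<N$,

$$\mathbb E\bigl[2^{h_{t+1}}-2^{h_t}\mid\text{history through }t\bigr]\le2^{h_t}\Bigl(\frac8{45}-\frac{29}{90}\Bigr)<0.$$

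At height zero, the increment is at most one. Thus $\mathbb E[2^{h_T}]\le2^{h_0}+T$. Reaching a global solution requires height $N$, so Markov's inequality gives

$$\Pr[\tau\le T]\le\frac{2^{h_0}+T}{2^N}.$$

Exactly half of the $8N$ spurious solutions at $\lambda=1$ have $h_0<N/2$. Taking $T=2^{N/2}$ proves part 3. □
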